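\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definitn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Cb}{\bar{\mathcal{C}}}

\begin{document}

\title{Throughput-optimal Transmission-length Control with Near-optimal Heavy-traffic Backlog in Slotted CSMA Networks with Collisions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jiang and Walrand showed that a CSMA network with collisions can approach its capacity if each link adapts the length of its packets. In their theorem the supported rates depend on preset limits on that length, and the size of the queues is not quantified. We keep their protocol (fixed attempt probabilities, no hidden nodes, dummy bits allowed) and give two new rules for choosing the payloads. A link uses only its own arrivals, its own successful transmissions, and a slot counter common to all links. The first rule sends payloads of at most $T$ slots. For large $T$ it supports a fraction $1-c/T$ of the capacity region, which is optimal up to the constant $c$, with mean queue lengths at most $T^{1+o(1)}$ at all times. The second rule has no parameter and is throughput-optimal on every conflict graph. At load $1-\epsilon$, starting from empty queues, its mean queue length averaged over any initial time interval is at most $\epsilon^{-1-o(1)}$. No scheduler can improve the exponent. Both results allow time-varying arrival rates. They are asymptotic for a fixed network, and their constants are large. In contrast, we give $K$-link networks on which fixed mean payload lengths, such as the limits of the earlier algorithm, must reach order $\epsilon^{-2^{(K-2)/4}}$.
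\end{abstract}

\section{Introduction}

Links that share a wireless channel must take turns, and a scheduling algorithm is judged by how much traffic it carries and how long the traffic waits. Maximal-weight scheduling \cite{TE} stabilizes every arrival rate inside the capacity region, but it needs a central controller. Adaptive CSMA (Carrier Sense Multiple Access) reaches the same region in a distributed way when sensing is instantaneous \cite{JW0,SS}. Ni, Tan and Srikant \cite{NTS} deal with collisions by alternating control and data phases.

Jiang and Walrand \cite{JW} study a protocol close to the RTS/CTS mode of IEEE 802.11. Attempt probabilities are fixed, probe packets may collide, and a link controls only its payload length $T_0e^{r_k}$. They prove that every strictly feasible rate vector $\lambda$ is served exactly by a unique parameter $r^*(\lambda)$. Their main theorem \cite[Theorem 3]{JW} says that a local gradient rule converges to $r^*(\lambda)$, provided that this point lies in a box $(r_{min},r_{max})^K$ chosen in advance. At load $1-\epsilon$ the required payloads are polynomial in $1/\epsilon$, with an exponent that depends on the network \cite[Theorem 4]{JW}. They leave the control of short-term fairness as an open problem.

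Shah, Shin and Tetali \cite{SST} later obtained positive recurrence on the whole region in a related slotted model with collisions. In their algorithm a link estimates the weights of its neighbors by sensing their attempts. Their theorem gives no heavy-traffic bound, and CSMA is known to be slow in heavy traffic \cite{Liu,BBL}. In the continuous-time model, holding times that are logarithmic in the queue length produce queues exponential in $1/\epsilon$, and fixed parameters can produce arbitrarily high powers of $1/\epsilon$ \cite{BBL}. Small delays have been proved at low load \cite{JLNSW} and for special geometries \cite{LM}. They have also been obtained in steady state by algorithms that maintain many schedules at once \cite{HL,KLE,Lee}, but those guarantees do not cover the time needed to reach steady state. For centralized schedulers that pay a switching overhead, nearly optimal scaling is known for a single server \cite{HHL} and for switches \cite{WMJ}.

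In this paper we show that transmission-length control alone, in the protocol of \cite{JW}, gives both throughput-optimality and the optimal heavy-traffic exponent on every conflict graph. There are four steps.
\begin{enumerate}
\item We show how the links can select a nearly maximal-weight independent set in a time much shorter than one long packet (Section II, Theorem \ref{thm:frame}).
\item We combine this with the update rule of \cite{JW}. For large $T$, payloads of at most $T$ slots then support load $1-c/T$, with mean queues at most $T^{1+o(1)}$ (Section III, Theorem \ref{thm:fixed}).
\item We remove the parameter $T$. A single algorithm has time-averaged mean queues at most $\epsilon^{-1-o(1)}$ at every load $1-\epsilon$, from time zero onward (Section III, Theorem \ref{thm:main}). This is the main result.
\item We show that these orders are essentially optimal, and that the exponent needed in \cite{JW} can be exponential in the number of links (Section IV).
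\end{enumerate}
We know of no earlier algorithm without control messages that has, on all conflict graphs and from time zero, a backlog bound whose exponent in $1/\epsilon$ does not depend on the graph.

The results have three limitations. First, all links count slots from a common origin. The algorithm of \cite{JW} is also stated with such a counter, but there it is a convenience, while here it is essential. Second, although no link decodes anything, the algorithm of step 3 spreads a one-bit alarm by occupying the channel. Third, our thresholds are at least doubly exponential in $K$, so the results describe scaling laws and are not a practical design. Some super-polynomial dependence on $K$ is to be expected \cite{STT}.

Several ingredients are borrowed. Control phases and random sets of updating links come from \cite{NTS}, and the use of many copies of the schedule from \cite{HL,KLE}. We couple the copies along a line, so that a better schedule can invade a worse one gradually. This is the mechanism of spatial coupling \cite{HMU}, and we analyze it through energy barriers as in \cite{HS}. Lemma \ref{lem:cycle} is a form of the perceptron cycling theorem \cite{BL,AH}, and a related bound for maximal-weight scheduling is in \cite{STG}. The alarm resembles the beep waves of \cite{GH}.

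\section{CSMA/CA-based scheduling with collisions}

\subsection{Model}

The protocol is that of \cite{JW}. There are $K$ links, which are the vertices of a conflict graph $G$ with maximum degree $d$. Let $N[k]$ consist of $k$ and its neighbors, and let $\X\subseteq\{0,1\}^K$ be the family of independent sets (IS). We identify sets with their indicator vectors. There are no hidden nodes.

Slots are numbered $t=0,1,\dots$. The \emph{coins} $\xi_k(t)$ are independent Bernoulli variables with fixed means $p_k\in(0,1)$. Link $k$ attempts in slot $t$ iff $\xi_k(t)=1$ and no transmission begun earlier by a link of $N[k]$ covers slot $t$. If a neighbor attempts in the same slot, the attempt is a collision and lasts $\gamma\ge1$ slots. Otherwise link $k$ \emph{succeeds} in slot $t$. It then sends $\tau'\ge1$ slots of overhead followed by a payload, whose length is a nonnegative integer that it chooses. Dummy bits are sent when data is lacking. The payload lengths are the only control.

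\subsection{Notation}

Put $b=\max(\gamma,\tau')$ and
\begin{equation}\label{eq:c}
\rho_0=\min_k\,p_k\prod_{j\in N[k]}(1-p_j)^{b+1},\qquad c_0=\frac{2(2b+1)}{\rho_0},\qquad c=(d+1)(c_0+2).
\end{equation}
Thus $c$ is bounded in terms of $d$, $b$, $\min_kp_k$ and $\max_kp_k$, whatever $K$ is. Given a maximal payload $T\ge3$, define
\begin{gather*}
L=\lceil\log T\rceil,\qquad R=L^4,\qquad n=\lceil R^{\log R}\rceil,\qquad V=4nR(R+1),\\
P=VT,\qquad H=TL^3,\qquad D=PR.
\end{gather*}
Both $P$ and $D$ are $T\exp(O((\log\log T)^2))=T^{1+o(1)}$.

A link \emph{claims} a stretch of slots $[t_1,t_2)$ if, whenever it succeeds in a slot $t$ of the stretch, it chooses the payload
\[
\min\{T,\,[t_2-t-\tau']^+\}.
\]
Outside the stretches that it claims, a link keeps attempting but chooses payload $0$. Consequently:
\begin{equation}\label{eq:long}
\text{a transmission longer than $b$ slots lies inside a stretch claimed by its sender.}
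\end{equation}
A \emph{window} is a stretch of $2R$ slots. A link that does not claim a window \emph{finds it free} if it succeeds at least once in the second half of the window. In a \emph{selection window} nobody claims, and a link is \emph{selected} if it succeeds in the last slot.

By the \emph{network} we mean $G$, $(p_k)$, $\gamma$, $\tau'$ and the arrival period $M$ of Section III. The letter $C$ denotes constants that depend only on the network and may change from line to line. The same dependence is allowed in $O(\cdot)$ and $o(\cdot)$. An event concerning a time interval holds \emph{with overwhelming probability} (w.o.p.) if, given any history before the interval, it fails with probability at most $\eta(T)$, where $\eta$ depends only on the network and $\eta(T)=O(T^{-m})$ for every $m$.

\subsection{Selection of a schedule}

A \emph{frame} has $P$ slots. Link $k$ enters it with a weight $\theta_k\in[-1,1]$ and a set $I_k=\emptyset$. The set $I_k$ is always an interval of $\{1,\dots,R\}$, possibly empty. It is \emph{full} if it has $R$ elements. The first $V$ slots form $2n$ rounds, each made of windows numbered $0,1,\dots,R$. A round runs as follows.
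\begin{enumerate}
\item Window $0$ is a selection window.
\item For $j\ge1$, link $k$ claims window $j$ iff $j\in I_k$.
\item At the end of the round, each selected link $k$ draws $j$ uniformly from $\{1,\dots,R\}$. If $j$ is an endpoint of $I_k$, it removes $j$ with probability $\min(1,e^{-\theta_k})$. If $j\notin I_k$, the set $I_k\cup\{j\}$ is an interval, and $k$ found window $j$ free, it adds $j$ with probability $\min(1,e^{\theta_k})$.
\end{enumerate}
In the last $n$ rounds, a link whose interval is empty or full is \emph{frozen} and skips step 3. After the last round, let $\sigma$ be the set of links with a full interval. These links claim the remaining $P-V$ slots, called the \emph{data part}. Let $s_k'$ be the total payload sent by link $k$ in the frame, dummy bits included, divided by $P$.

\begin{thm}\label{thm:frame}
Uniformly in $\theta$, the following hold w.o.p.\ in a frame:

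(i) $\sigma\in\X$ and $R\,\theta\cdot\sigma\ge\max_{z\in\X}R\,\theta\cdot z-(K+1)L^2$;

(ii) $s_k'\ge1-(c_0+1)/T$ for $k\in\sigma$, and $s_k'\le1/T$ for $k\notin\sigma$.
\end{thm}

The proof is in Appendix A. The idea is as follows. In ordinary CSMA with parameters $r=R\theta$, a change of schedule requires several links to give up their whole weight, which can take a time exponential in $R$. Here a link gives up one window at a time, at a cost of at most $1$. A better IS can therefore take over the windows one by one without ever losing more than $K$ in total weight. For a fixed network this takes a time polynomial in $R$.

\section{Distributed algorithms that achieve throughput-optimality}

\subsection{The scheduling problem}

In each slot $t$ that is a multiple of $M$, link $k$ receives $A_k(t)\in[0,M]$ slots' worth of data. In other slots $A_k(t)=0$. Write $M\lambda(t)$ for the conditional mean of $A(t)$ given the past, and keep $\lambda(t)$ constant until the next multiple of $M$. The coins and the links' random choices are independent of all that precedes them.

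Let $S_k(t)=1$ if link $k$ sends payload in slot $t$, and $S_k(t)=0$ otherwise. The queues start empty and obey $Q_k(t+1)=[Q_k(t)+A_k(t)-S_k(t)]^+$.\footnote{The proofs of Theorems \ref{thm:fixed} and \ref{thm:main} use only the payload totals of whole frames. So they also apply if the entire payload leaves the queue when a packet starts.} Define the \emph{net input}
\[
X_k(s,t)=\sum_{u=s}^{t-1}\big(A_k(u)-S_k(u)\big)\le M(t-s).
\]
For $t_0\le t$ we then have
\begin{equation}\label{eq:lindley}
Q_k(t)=\max\Big\{Q_k(t_0)+X_k(t_0,t),\ \max_{t_0\le s\le t}X_k(s,t)\Big\}.
\end{equation}

\begin{definitn}
The capacity region is $\Cb=\mathrm{conv}\,\X$. The \emph{load is at most $1-\epsilon$} if $\lambda(t)\in(1-\epsilon)\Cb$ for all $t$, almost surely.
\end{definitn}

The i.i.d.\ Bernoulli arrivals of \cite{JW} are the case where $A_k(t)\in\{0,M\}$ and $\lambda(t)=\lambda$. Every strictly feasible $\lambda$, that is, every interior point of $\Cb$, has load at most $1-\epsilon$ for some $\epsilon>0$. In general the rates may vary in any way, even in response to the algorithm.

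\subsection{Scheduling with bounded payloads}

\textbf{Algorithm 1: Transmission-length control with maximal payload $T$}

Frames are grouped into \emph{epochs} of $H$ frames. Link $k$ sets $r_k=0$ at the start of each epoch. In each frame it uses as $\theta_k$ the point of $[-1,1]$ nearest to $r_k/R$. After the frame it updates
\begin{equation}\label{eq:update}
r_k\leftarrow r_k+\lambda_k'+1/T-s_k',
\end{equation}
where $\lambda_k'$ is the amount of data that it received in the frame, divided by $P$.

\medskip
This is the update of \cite[Corollary 1]{JW} with step size $1$ and gap $1/T$. The resets replace the penalty function.

\begin{thm}\label{thm:fixed}
For every network and every $m\ge1$ there is a threshold $T^*$ with the following property. If $T\ge T^*$ and the load is at most $1-c/T$, with $c$ as in (\ref{eq:c}), then under Algorithm 1
\[
\big(\E\,Q_k(t)^m\big)^{1/m}\le3D=T^{1+o(1)}\qquad\text{for all }k\text{ and }t.
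\]
\end{thm}

The proof is in Appendix B. A quadratic Lyapunov function would only give queues of order $T^{2+o(1)}$. We show instead that $r$ stays polylogarithmic in $T$, however close the rates are to the boundary.

\emph{Remark}: The theorem also bounds starvation times. If link $k$ sends no payload in $[t-u,t)$, then $Q_k(t)$ is at least the amount that arrived in this interval. For i.i.d.\ arrivals of rate $\lambda_k>0$, this event therefore has probability at most $(6D/(\lambda_ku))^m$ plus the exponentially small probability that less than $\lambda_ku/2$ arrives.

\subsection{Scheduling without parameters}

The best value of $T$ is of order $1/\epsilon$, which the links do not know. The next algorithm lets the backlog choose it. For $\ell\ge1$ put
\[
T_\ell=2+\lceil2^{\ell-4\sqrt\ell}\rceil,\qquad y_\ell=2^{\ell-\sqrt\ell},\qquad U_\ell=4R_\ell^2,\qquad E_\ell=U_\ell+4E_{\ell-1},\quad E_0=1,
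\]
where $R_\ell$ is the value of $R$ for $T=T_\ell$.

\medskip
\textbf{Algorithm 2: Parameter-free transmission-length control}

Each link runs blocks of levels $1,2,3,\dots$ in succession. A block of level $0$ is one unclaimed slot. A block of level $\ell\ge1$ has $E_\ell$ slots, and link $k$ runs it as follows, with $T=T_\ell$.
\begin{enumerate}
\item The link starts the block \emph{alarmed} iff $Q_k>y_\ell$.
\item The first $U_\ell$ slots are a \emph{poll} made of $R_\ell$ pairs of windows. The first window of a pair is a selection window. The second is claimed by the links that are both selected and alarmed. An unalarmed link that does not find the second window free becomes alarmed.
\item A link that is alarmed after the poll runs Algorithm 1 afresh, for as many whole frames as fit in the rest of the block. Any other link runs four blocks of level $\ell-1$.
\end{enumerate}

The algorithm uses no information about the network or the arrival rates.

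\begin{thm}\label{thm:main}
For every network there is a constant $C$ such that the following hold under Algorithm 2, for all $k$ and all $t\ge1$.

(i) If the load is at most $1-\epsilon$, where $0<\epsilon\le1/2$, then
\[
\frac1t\sum_{s=0}^{t-1}\E\,Q_k(s)\le\frac C\epsilon\exp\Big(C\sqrt{\log(1/\epsilon)}\Big).
\]

(ii) If the load is at most $1$, then $\E\,Q_k(t)\le C\sqrt t\exp(C\sqrt{\log t})$, and $Q_k(t)/t\to0$ almost surely.
\end{thm}

The proof is in Appendix C. By (ii), with i.i.d.\ arrivals each link obtains throughput $\lambda_k$ for every $\lambda\in\Cb$. This is throughput-optimality in the sense of \cite{JW}, extended to the boundary. By (i), the queues are strongly stable for every strictly feasible $\lambda$. Since the algorithm is not time-homogeneous, we state stability in this form and not as positive recurrence.

\section{Relationship between payload lengths, backlog and the capacity region}

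We first record two limits that apply to every scheduler, centralized or not. The second is the usual single-server bound \cite{ES}.

\begin{prop}
(i) If all payloads are at most $T$, the average service vector over $[0,t)$ lies in $\frac{T}{T+\tau'}\Cb$.

(ii) Let $\bar\lambda\in(0,1)^K$ be a boundary point of $\Cb$, and let the links have independent i.i.d.\ Bernoulli arrivals with rates $(1-\epsilon)\bar\lambda$. Then $\liminf_{t}\E\sum_kQ_k(t)=\Omega(1/\epsilon)$ as $\epsilon\to0$.
\end{prop}
\begin{IEEEproof}
(i) In each slot the links that are transmitting successfully form an IS. At most a fraction $T/(T+\tau')$ of the successful slots of a link carry payload. Since $\Cb$ is closed under decreasing coordinates toward $0$, the claim follows.

(ii) Choose $w\ge0$ with $w\cdot\bar\lambda=\max_{z\in\X}w\cdot z=1$. Then $w\cdot Q(Mi)\ge W_i$, where $W_0=0$ and $W_{i+1}=[W_i+w\cdot A(Mi)-M]^+$. In the stationary regime of this recursion, the unused service lies in $[0,M]$ and has mean $\epsilon M$. Equating second moments gives $\E W\ge\mathrm{Var}(w\cdot A(0))/(2\epsilon M)-M/2$. The variance is bounded away from $0$, and $w\cdot Q$ falls by at most $M$ between arrivals.
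\end{IEEEproof}

Thus the supported region in Theorem \ref{thm:fixed} is optimal up to the value of $c$, and the backlog in Theorem \ref{thm:main}(i) is optimal up to a factor $\epsilon^{-o(1)}$. Fixed parameters can be very far from these limits.

\begin{thm}\label{thm:static}
For each $m\ge1$ there are a conflict graph with $K=4m+2$ links and a boundary point $\bar\lambda$ of $\Cb$ with the following property. Fix $(p_k)$, $\gamma$ and $\tau'$, and let the links draw i.i.d.\ payloads with fixed means $T^p_k$, as in \cite{JW}. If the service rates are at least $(1-\epsilon)\bar\lambda$, then $\max_kT_k^p=\Omega(\epsilon^{-2^m})$ as $\epsilon\to0$.
\end{thm}

The proof is in Appendix D. On this network, the hypothesis of \cite[Theorem 3]{JW} forces $T_0e^{r_{max}}=\Omega(\epsilon^{-2^m})$. Algorithm 1 needs only $T=\lceil c/\epsilon\rceil$ once $\epsilon$ is small.

\section{Conclusion}

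In CSMA with collisions and a common slot counter, the choice of payload lengths suffices for throughput-optimality with the best possible heavy-traffic exponent on every conflict graph. The much larger exponents of fixed-parameter CSMA therefore come from the control rule and not from the protocol.

We have not removed the factor $\epsilon^{-o(1)}$ in the backlog. We also do not know whether the same exponent can be reached without a common counter or with hidden nodes, or how far the dependence on $K$ can be reduced.

\section*{Appendix: Proofs of theorems}

Throughout, $T$ is assumed to be large in terms of the network. In particular, $b+1\le R\le T/2$.

\subsection*{A. Proof of Theorem \ref{thm:frame}}

\subsubsection*{1) What a link learns from a window}

The slots $t-b,\dots,t$ form an \emph{opening} for $k$ if all coins of links in $N[k]$ are $0$ in these slots, except that $\xi_k(t)=1$. This has probability at least $\rho_0$. During an opening, every transmission of length at most $b$ in $N[k]$ ends before slot $t$. So (\ref{eq:long}) gives the following fact.

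\emph{Fact 1}: Suppose that an opening for $k$, ending in slot $t$, lies in a window or data part that no neighbor of $k$ claims. Then either $k$ succeeds in slot $t$, or slot $t$ is covered by a successful transmission that $k$ began earlier in the same window or data part.

An opening is \emph{global} if the coins of all links outside $N[k]$ are also $0$. This has probability at least $\rho=\min_kp_k\prod_{j=1}^K(1-p_j)^{b+1}$. A window is \emph{regular} if each of its halves contains a global opening for every link. A window fails to be regular with probability at most $2K(1-\rho)^{\lfloor R/(b+1)\rfloor}$. Hence w.o.p.\ all windows of a frame are regular.

\begin{lemma}\label{lem:window}
(a) Suppose that a window is regular and that the links claiming it form an IS. Then a link that does not claim it finds it free iff none of its neighbors claims it.

(b) For each selection window there is a set $J\in\X$, which is a fixed function of the coins of that window, such that $\Pr(J=\{k\})\ge\rho$ for all $k$. If the window is regular, $J$ is the set of selected links.
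\end{lemma}
\begin{IEEEproof}
(a) By Fact 1, each claiming link succeeds in the first half. Since $T\ge2R$, its transmission lasts to the end of the window, so its neighbors cannot attempt in the second half. A non-claiming link without a claiming neighbor succeeds at the end of its opening in the second half, because by (\ref{eq:long}) no earlier transmission in its neighborhood covers that slot.

(b) Let $J$ be the set that the same coins would select if the channel were idle at the start of the window. Links that succeed in the same slot form an IS. A global opening for $k$ in the last $b+1$ slots gives $J=\{k\}$. At the last slot of any global opening, no earlier transmission is in progress in either the real or the hypothetical system. The two systems agree from then on.
\end{IEEEproof}

\subsubsection*{2) The interval chain}

Let $\Omega$ be the set of tuples $I=(I_k)$ of intervals in which neighbors hold disjoint intervals. Then $|\Omega|\le R^{2K}$. \emph{Column} $j$ of $I$ is the IS $z^j=\{k:j\in I_k\}$. Put
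\[
W(I)=\sum_k\theta_k|I_k|=\sum_{j=1}^R\theta\cdot z^j .
\]
A \emph{move} adds or removes one element of one interval and stays in $\Omega$.

Define the \emph{ideal process} by running the rounds with two changes. The selected set is the set $J$ of Lemma \ref{lem:window}(b), and link $k$ finds window $j$ free iff no neighbor holds $j$. By Lemma \ref{lem:window} and induction on the rounds, the real and ideal processes coincide when all windows are regular. So it suffices to prove part (i) for the ideal process.

For a set $F$ of links, let $\Pi_F$ be the transition matrix of one ideal round in which the links of $F$ do not update. Let $\pi\propto e^W$ on $\Omega$. Since $J$ is an IS, the intervals of $J\setminus F$ are independent under $\pi$ given the other intervals. Step 3 updates each of them independently by a Metropolis step for its conditional law. Also, $J$ is independent of the state. Hence $\Pi_F$ is reversible with respect to $\pi$. Every move of a link outside $F$ has probability at least $\kappa=\rho/(eR)$.

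Call $I$ \emph{pure} if each interval is empty or full. Let $z^*$ maximize $\theta\cdot z$ over $\X$, and let $I^*$ be the pure state whose columns all equal $z^*$.

\begin{lemma}\label{lem:path}
From every $I\in\Omega$ there is a sequence of moves that leads to a pure state and does not touch the links that are empty or full in $I$. It can be continued to $I^*$. Along the whole sequence, $W\ge W(I)-K$.
\end{lemma}
\begin{IEEEproof}
To \emph{overwrite} column $j$ with $z\in\X$, first remove $j$ from the links of $z^j\setminus z$ one at a time, and then add $j$ to the links of $z\setminus z^j$. These are legal moves if an adjacent column $j'=j\pm1$ equals $z$. Indeed, a link that loses $j$ does not hold $j'$, so $j$ is an endpoint of its interval. A link that gains $j$ holds $j'$, and its neighbors lie outside $z$ and no longer hold $j$.

Let $z=z^{j_0}$ be a column of $I$ of largest weight. Overwrite the columns $j_0+1,\dots,R$ and then $j_0-1,\dots,1$ with $z$. The result is pure, and links that were empty or full have not moved. Next overwrite the columns $1,\dots,R$ with $z^*$. The first of these overwrites is legal because the state is pure, and the others are legal as above. No completed overwrite decreases $W$. Each consists of at most $K$ moves, and a move changes $W$ by at most $1$.
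\end{IEEEproof}

\begin{lemma}\label{lem:rev}
Consider a Markov chain on at most $N$ states that is reversible with respect to $e^W$.

(a) From any start $x$, the probability that $W$ falls below $W(x)-u$ within $n$ steps is at most $nNe^{-u}$.

(b) Suppose that from every state $y$ there is a path to a set $\mathcal A$ whose transitions have probability at least $\kappa$ and along which $W\ge W(y)-K$. Then the mean hitting time of $\mathcal A$ from any state is at most $N^2e^K/\kappa$.
\end{lemma}
\begin{IEEEproof}
Let $\Pi$ be the transition matrix. Reversibility gives $\Pi^t(x,y)\le e^{W(y)-W(x)}$, and (a) follows by a union bound.

For (b), give the edge $vv'$ the conductance $e^{W(v)}\Pi(v,v')$. Starting at $y\notin\mathcal A$, the mean number of visits to $y$ before $\mathcal A$ is $e^{W(y)}$ times the effective resistance between $y$ and $\mathcal A$. This resistance is at most that of any single path \cite[Ch.~9]{LP}. After erasing loops, the given path has resistance at most $Ne^{K-W(y)}/\kappa$. So from any start the mean number of visits to $y$ is at most $Ne^K/\kappa$. Now sum over $y$.
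\end{IEEEproof}

\subsubsection*{3) Part (i)}

Take $N=R^{2K}$ and $n_0=\lceil2N^2e^K/\kappa\rceil=O(R^{4K+1})$. For large $T$ we have $n\ge KRn_0$. By Markov's inequality and the Markov property, a hitting time covered by Lemma \ref{lem:rev}(b) exceeds $Rn_0$ with probability at most $2^{-R}$. Also $nNe^{-L^2}=O(T^{-m})$ for every $m$.

The first $n$ rounds follow $\Pi_\emptyset$. By Lemmas \ref{lem:path} and \ref{lem:rev}(b), w.o.p.\ they visit $I^*$. Apply Lemma \ref{lem:rev}(a) from the first visit. It shows that w.o.p.\ $W\ge W(I^*)-L^2$ after round $n$.

Split the last $n$ rounds into at most $K$ phases, each ending when a new link freezes. In a phase with frozen set $F$, the process follows $\Pi_F$ on the states that agree with the frozen intervals, until a link outside $F$ becomes empty or full. The first part of Lemma \ref{lem:path} supplies the paths needed in Lemma \ref{lem:rev}(b). So w.o.p.\ each phase lasts at most $Rn_0\le n/K$ rounds and lowers $W$ by at most $L^2$. The final state is then pure, all its columns equal $\sigma$, and $R\,\theta\cdot\sigma\ge W(I^*)-(K+1)L^2$.

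\subsubsection*{4) Part (ii)}

A link outside $\sigma$ sends payload only in the first $V=P/T$ slots. Now condition on the history before the data part, assume that $\sigma\in\X$, and let $k\in\sigma$. Cut the data part into cycles, each ending with a successful transmission of $k$ begun in the data part, or at the end of the frame. Every cycle except the last carries payload $T$, so there are at most $V$ cycles.

Divide the slots from the start of a cycle into groups of $b+1$. By Fact 1, link $k$ has succeeded by the end of the first group that is an opening, unless the frame has ended. So, given the past, the number of slots of the cycle without payload is stochastically at most $(2b+1)Z$, where $Z$ is geometric with mean $1/\rho_0$. By the Chernoff bound, the total over all cycles exceeds $2(2b+1)V/\rho_0=c_0V$ with probability $e^{-\Omega(V)}$. Otherwise the payload is at least $P-V-c_0V$, as claimed. \hfill$\blacksquare$

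\subsection*{B. Proof of Theorem \ref{thm:fixed}}

\subsubsection*{1) A deterministic bound}

The next lemma is a variant of the perceptron cycling theorem \cite{BL,AH}. We include a proof because we need linear dependence on $B$. Norms are Euclidean unless indicated.

\begin{lemma}\label{lem:cycle}
Let $B\ge1$, $x(0)=0$ and $x(j+1)=x(j)+\mu(j)-\sigma(j)$ for $0\le j<i$. Suppose that $\mu(j)\in\Cb$, $\sigma(j)\in\X$, and $x(j)\cdot(z-\sigma(j))\le B$ for all $z\in\X$ and $j<i$. Then $\|x(i)\|\le C_KB$, where $C_K$ depends only on $K$.
\end{lemma}
\begin{IEEEproof}
Let $\U=\{-1,0,1\}^K$. A \emph{$B$-chain} is a finite sequence with $x_{i+1}=x_i+t_iu_i$, where $t_i\in[0,1]$, $u_i\in\U$ and $x_i\cdot u_i\le B$. Each increment $\mu(j)-\sigma(j)$ is a convex combination of the vectors $z-\sigma(j)\in\U$. Adding its terms one at a time refines $x(\cdot)$ into a $(B+K)$-chain. So it suffices to prove the following statement for each subspace $F$ spanned by elements of $\U$:
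\begin{quote}
There is a constant $a_F$ such that, for all $B\ge1$, every $B$-chain with $x_0\in F$ and all $u_i\in F$ satisfies $\|x_i\|\le a_F(\|x_0\|+B)$.
\end{quote}
We use induction on $\dim F$. Dimension $0$ is trivial. Let $a\ge1$ be a constant that works for the finitely many proper subspaces of $F$ spanned by elements of $\U$. Choose $g\ge1$ such that, for every nonempty $\U'\subseteq\U$, the projection of any $x$ on the span of $\U'$ has norm at most $g\max_{u\in\U'}|x\cdot u|$. Define
\[
\delta_0=1,\qquad\zeta_j=\frac{\delta_j}{12aK},\qquad\delta_{j+1}=\frac{\zeta_j}{8ag},\qquad C_1=\frac{8aK}{\zeta_{3^K}}.
\]

Let $x$ be a point of the chain with $\varrho=\|x\|\ge C_1B$. By the pigeonhole principle, for some $j\in\{0,\dots,3^K\}$ none of the numbers $|x\cdot u|/\varrho$, $u\in\U$, lies in $(\delta_{j+1},\delta_j]$. Write $\delta=\delta_j$ and $\zeta=\zeta_j$, so that $\zeta\varrho\ge8aKB$.

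\emph{Claim}: The first later point at distance more than $\zeta\varrho$ from $x$, if there is one, has norm less than $\varrho$.

To prove this, renumber so that $x=x_0$ and that point is $x_N$. Let $\U'=\{u\in\U\cap F:|x\cdot u|\le\delta_{j+1}\varrho\}$, let $F'$ be its span, and let $y_0$ be the projection of $x$ on $F'$. Then $\|y_0\|\le\zeta\varrho/(8a)<\varrho$, so $F'\ne F$. For $i<N$ we have $x\cdot u_i\le B+K\zeta\varrho\le\delta\varrho$. By the choice of $j$, it follows that
\begin{equation}\label{eq:trans}
x\cdot u_i<-\delta\varrho\quad\text{whenever }i<N\text{ and }u_i\notin\U'.
\end{equation}
Let $v$ be the sum of $t_i$ over the indices in (\ref{eq:trans}), and put $y_i=y_0+\sum_{l<i:\,u_l\in\U'}t_lu_l$. If $i<N$ and $u_i\in\U'$, then $y_i\cdot u_i\le x_i\cdot u_i+Kv$. So, after omitting the other indices, $(y_i)$ is a $(B+Kv)$-chain in $F'$. By induction,
\[
\|y_N-y_0\|\le2a(\|y_0\|+B+Kv)\le\zeta\varrho/2+2aKv.
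\]
Hence $\zeta\varrho<\|x_N-x\|\le\zeta\varrho/2+3aKv$. This gives $\zeta\varrho/2<3aKv$, and therefore
\[
v>0,\qquad\|y_N-y_0\|\le5aKv,\qquad\|x_N-x\|\le6aKv.
\]
Also $\|x_N-x\|\le\zeta\varrho+K\le2\zeta\varrho$. Using (\ref{eq:trans}),
\begin{align*}
\|x_N\|^2-\varrho^2&\le-2\delta\varrho v+2y_0\cdot(y_N-y_0)+\|x_N-x\|^2\\
&\le\varrho v\,(-2\delta+10aK\zeta+12aK\zeta)<0.
\end{align*}
This proves the claim.

Now mark points of the original chain, starting with $x_0$. After a marked point of norm less than $C_1B$, mark the next point. After any other marked point, mark the point given by the claim. All marked points have norm at most $\max(\|x_0\|,C_1B+K)$. Since $\zeta\le1$, all other points have at most twice this norm. This completes the induction.
\end{IEEEproof}

\subsubsection*{2) One epoch}

\begin{lemma}\label{lem:epoch}
Let the load be at most $1$. W.o.p.\ an epoch of Algorithm 1, or a given initial run of its frames, is \emph{good}, which means that for every $k$:

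(a) $X_k(s,t)\le D$ for every interval $[s,t)$ inside it;

(b) if the load is at most $1-c/T$ and the epoch is complete, then its total net input is at most $-HP/(2T)$.
\end{lemma}
\begin{IEEEproof}
Number the frames $j=0,1,\dots$, and let $r(j)$ be the value of $r$ at the start of frame $j$. Let $\hat\lambda(j)$ be the average of $\lambda(t)$ over that frame, and put $f(j)=\mathbf 1/T+\sigma(j)-s'(j)$. W.o.p.\ Theorem \ref{thm:frame} holds in every frame. In that case $0\le f_k(j)\le(c_0+2)/T$.

The variables $A_k(t)-M\lambda_k(t)$, for $t$ a multiple of $M$, are martingale differences bounded by $M$. The epoch contains at most $HP\le P^2$ of them. By Azuma's maximal inequality, their partial sums stay within $PL$, except with probability $2e^{-L^2/(2M^2)}$. Arrival periods cut by the ends of a time interval contribute at most $M$ more. So by (\ref{eq:update}), w.o.p.\ for all $i$,
\[
\Big\|r(i)-\sum_{j<i}\big(\hat\lambda(j)+f(j)-\sigma(j)\big)\Big\|_\infty\le2L.
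\]

We now choose $\mu(j)\in\Cb$ and a number $\beta$. A proper coloring of $G$ with $d+1$ colors shows that $\mathbf 1/(d+1)\in\Cb$, so $f(j)\in(c/T)\Cb$. If the load is at most $1-c/T$, take $\mu(j)=\hat\lambda(j)+f(j)$ and $\beta=2L^2$. Otherwise take $\mu(j)=\hat\lambda(j)$ and $\beta=(c_0+4)L^3$. Since $H/T=L^3$, in both cases $x(i)=\sum_{j<i}(\mu(j)-\sigma(j))$ satisfies $\|r(i)-x(i)\|_\infty\le\beta$.

Suppose that $\|r(j)\|_\infty\le R$ for all $j<i$. Then $R\theta(j)=r(j)$ for these $j$, and Theorem \ref{thm:frame}(i) gives
\[
x(j)\cdot(z-\sigma(j))\le(K+1)L^2+K\beta\le(2K+1)\beta\qquad(z\in\X).
\]
Lemma \ref{lem:cycle} yields $\|r(i)\|_\infty\le C\beta\le R/4$. By induction this bound holds for all $i$.

By (\ref{eq:update}), the net input of link $k$ over the frames $i,\dots,i'-1$ equals
\[
P\big(r_k(i')-r_k(i)\big)-P(i'-i)/T\le D/2.
\]
Two partial frames add at most $2MP\le D/2$, which proves (a). Under the hypothesis of (b), the total net input is at most $CPL^2-PL^3\le-PL^3/2=-HP/(2T)$.
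\end{IEEEproof}

\subsubsection*{3) Moments of the queues}

Let $\eta$ bound the conditional probability that an epoch is not good. Fix $t\ge1$. Count epochs backward from the one containing slot $t-1$, and let $N_j$ be the number of bad epochs among the first $j$ counted.

Suppose that $[s,t)$ meets $j$ epochs. A bad epoch contributes at most $MHP$ to $X_k(s,t)$. A good epoch that is fully covered contributes at most $-P$. At most two good epochs are partly covered, and each contributes at most $D$. With $a=MH+1$, equation (\ref{eq:lindley}) gives
\[
Q_k(t)\le2(D+P)+PZ,\qquad Z=\max_j\,[aN_j-j]^+.
\]
If $Z>0$, take a maximizing $j$ and put $i=N_j\ge1$. Then $Z\le ai$ and $j<ai$, so at least $i$ of the last $ai$ epochs are bad. For given $i$ this has probability at most $\binom{ai}{i}\eta^i\le(ea\eta)^i$. Since $a=T^{1+o(1)}$ and $\eta$ is smaller than any power of $1/T$,
\[
\E Z^m\le\sum_{i\ge1}(ai)^m(ea\eta)^i\le1
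\]
for large $T$. Thus $(\E\,Q_k(t)^m)^{1/m}\le2D+3P\le3D$. \hfill$\blacksquare$

\subsection*{C. Proof of Theorem \ref{thm:main}}

We may treat each component of $G$ separately, so let $G$ be connected. Put $Y(t)=\max_kQ_k(t)$. We consider only blocks that all links start together. The top-level blocks are of this kind, and so are the four sub-blocks of such a block if its poll alarms nobody.

In a block of level $\ell$, let $Y_0$ and $Y_1$ be the initial and final values of $Y$, and let $Y^*$ be its maximum, both ends included. The block is \emph{high} if $Y_0>y_\ell$ and \emph{low} otherwise. Expectations for a block are conditional on the history before it. We drop the subscript $\ell$ when it is clear. We will use
\begin{equation}\label{eq:orders}
4^\ell\le E_\ell\le C4^\ell,\qquad U_\ell=O(\ell^8),\qquad T\le D=2^{\ell-4\sqrt\ell+o(\sqrt\ell)}.
\end{equation}
The estimates below hold for $\ell\ge\ell_0$, where $\ell_0$ depends only on the network. At level $\ell$, events that hold w.o.p.\ fail with probability $O(2^{-m\ell})$ for every $m$.

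\subsubsection*{1) Polls and high blocks}

W.o.p.\ all windows of a poll are regular. In a low block, Lemma \ref{lem:window}(a) then shows that nobody becomes alarmed. In a high block, as long as some link is unalarmed, some alarmed link $k$ has an unalarmed neighbor. Given the past, the next set $J$ equals $\{k\}$ with probability at least $\rho$. If it does and the windows are regular, that neighbor becomes alarmed. The poll has $R$ pairs of windows and needs fewer than $K$ such events, so w.o.p.\ it alarms every link.

In a high block, w.o.p.\ all links therefore run Algorithm 1 and all its epochs are good. Work on this event, and measure time from the start of the block. For every interval $[s,t)$ in the block, Lemma \ref{lem:epoch}(a) gives $X_k(s,t)\le(E/(HP)+1)D+M(U+P)$. Since $D/(HP)=L/T$, equation (\ref{eq:lindley}) yields
\begin{equation}\label{eq:grow}
Y^*-Y_0\le C2^{\ell+5\sqrt\ell}.
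\end{equation}

Suppose in addition that the load is at most $1-c/T$. The complete epochs inside $[s,t)$ cover at least $t-s-2HP-U$ slots. The rest of the interval has net input at most $2D+M(U+P)$. Since $HP/T$, $U$ and $P$ are $o(D)$, Lemma \ref{lem:epoch}(b) gives $X_k(s,t)\le4D-(t-s)/(2T)$. By (\ref{eq:lindley}),
\begin{equation}\label{eq:drain}
Y(t)\le4D+[Y_0-t/(2T)]^+\qquad(0\le t\le E).
\end{equation}

\subsubsection*{2) Part (ii)}

Let $h_\ell$ be the supremum of $(\E(Y^*-Y_0)^3)^{1/3}$ over all histories that make a block of level $\ell$ high. Let $z_\ell$ be the supremum of $(\E(Y^*)^3)^{1/3}$ over those that make it low. Both are finite, because $Y^*\le Y_0+ME_\ell$ always. This bound also shows that the exceptional events contribute at most $1$ to either quantity. Hence $h_\ell\le C2^{\ell+5\sqrt\ell}$ by (\ref{eq:grow}).

Consider a low block whose poll alarms nobody. After the poll, $Y\le y_\ell+MU_\ell$. So $Y^*$ is at most the sum of $y_\ell+MU_\ell$, the largest value of $Y$ in a low sub-block, and the increases of $Y$ in the high sub-blocks. The cube of a maximum is at most the sum of the cubes, so
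\[
z_\ell\le y_\ell+MU_\ell+4^{1/3}z_{\ell-1}+4h_{\ell-1}+1.
\]
As $4^{1/3}<2$, it follows that $z_\ell\le C2^{\ell+5\sqrt\ell}$.

Let $t_\ell=E_1+\dots+E_\ell$ be the end of the top-level block of level $\ell$. Adding the bounds for the top-level blocks gives
\begin{equation}\label{eq:crude}
\Big(\E\max_{s\le t_\ell}Y(s)^3\Big)^{1/3}\le\sum_{j\le\ell}(z_j+h_j)\le C2^{\ell+5\sqrt\ell}.
\end{equation}
If $\ell$ is the least level with $t_\ell\ge t$, then $t\ge4^{\ell-1}$. This proves the bound in (ii). By (\ref{eq:crude}), Markov's inequality and the Borel--Cantelli lemma, almost surely $\max_{s\le t_\ell}Y(s)\le3^\ell$ for all large $\ell$. Hence $Y(t)/t\to0$.

\subsubsection*{3) Part (i)}

We may assume that $T_\ell$ is nondecreasing for $\ell\ge\ell_0$. Let $\ell_*$ be the least level $\ell\ge\ell_0$ with $T_\ell\ge c/\epsilon$, and put
\[
\Gamma=2^{\ell_*+15\sqrt{\ell_*}}\le\frac C\epsilon\exp\Big(C\sqrt{\log(1/\epsilon)}\Big).
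\]
Define the \emph{cost} of an interval $[s,t)$ as $Y(t)^3-Y(s)^3+\sum_{u=s}^{t-1}Y(u)$. Costs of adjacent intervals add. Let $\Phi_\ell$ be the least nonnegative upper bound, over all histories, on the expected cost of a block of level $\ell$. We show that
\begin{equation}\label{eq:phi}
\Phi_\ell\le C4^\ell\,\Gamma\qquad(\ell\ge\ell_*).
\end{equation}

\emph{High blocks of level $\ell\ge\ell_*$.} Put $y=Y_0$ and $\delta=\min(y,E/(2T))$. By (\ref{eq:orders}), $y\ge\delta\ge y_\ell\ge8D$. When (\ref{eq:drain}) holds, we have $Y_1\le y-\delta/2$, and so $Y_1^3-y^3\le-y^2\delta/2$. Moreover,
\[
\sum_{t=0}^{E-1}Y(t)\le4DE+y(2T\delta+1)=o(y^2\delta)
\]
as $\ell\to\infty$, uniformly in $y$, because $DE=o(y_\ell^3)$ and $T=o(y_\ell)$. On the exceptional event the cost is at most $CE^3y^2$, which contributes $o(y^2)$ to the expectation. So the expected cost of a high block is negative.

\emph{Low blocks of level $\ell_*$.} The expected cost is at most $z_{\ell_*}^3+E_{\ell_*}z_{\ell_*}\le C4^{\ell_*}\Gamma$.

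\emph{Low blocks of level $\ell>\ell_*$.} The poll costs at most $CU_\ell y_\ell^2$. If it alarms nobody, the four sub-blocks have expected cost at most $4\Phi_{\ell-1}$. Otherwise the rest of the block costs at most $CE_\ell^3$, which contributes at most $1$ to the expectation.

Combining the three cases, we have $\Phi_{\ell_*}\le C4^{\ell_*}\Gamma$ and, for $\ell>\ell_*$,
\[
\frac{\Phi_\ell}{4^\ell}\le\frac{\Phi_{\ell-1}}{4^{\ell-1}}+C\ell^8\,2^{-2\sqrt\ell}.
\]
The last term is summable in $\ell$, so (\ref{eq:phi}) follows.

Finally, fix $t$ and let $\ell$ be the least level with $t_\ell\ge t$. If $\ell\le\ell_*$, then (\ref{eq:crude}) gives $\E Y(s)\le C\Gamma$ for all $s\le t$, and we are done. Otherwise, add the costs of the top-level blocks of levels $\ell_*+1,\dots,\ell$ and use (\ref{eq:crude}) and (\ref{eq:phi}):
\[
\sum_{s<t_\ell}\E Y(s)\le\sum_{s<t_{\ell_*}}\E Y(s)+\E Y(t_{\ell_*})^3+\sum_{j=\ell_*+1}^{\ell}\Phi_j\le C4^\ell\,\Gamma\le4Ct\,\Gamma.
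\]
This proves (i). \hfill$\blacksquare$

\subsection*{D. Proof of Theorem \ref{thm:static}}

The links are $a_i,b_i$ for $0\le i\le m$ and $u_i,v_i$ for $0\le i<m$. Let $\mathcal F$ consist of the $4m$ sets
\[
\{a_i,b_i,u_i\},\quad\{u_i,a_{i+1}\},\quad\{a_i,b_i,v_i\},\quad\{v_i,b_{i+1}\}\qquad(0\le i<m).
\]
Two links conflict unless they lie in a common member of $\mathcal F$. The links compatible with $u_i$ are $a_i$, $b_i$ and $a_{i+1}$, and among these only $a_i$ and $b_i$ are compatible with each other. The same holds for $v_i$, with $b_{i+1}$ in place of $a_{i+1}$. The only other compatible pairs are $\{a_i,b_i\}$ with $i<m$. So every IS is contained in a member of $\mathcal F$.

The members of $\mathcal F$ are linearly independent. Indeed, in a vanishing linear combination, the coordinates $a_m$, $b_m$, $u_{m-1}$ and $v_{m-1}$ force the four coefficients with $i=m-1$ to vanish, and we continue downward in $i$.

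Define positive weights $w(a_i)=w(b_i)=2^i$ and $w(u_i)=w(v_i)=2^{m+1}-2^{i+1}$. Every member of $\mathcal F$ has weight $2^{m+1}$, and every other IS has weight at most $2^{m+1}-1$. So the average $\bar\lambda$ of the members of $\mathcal F$ is a boundary point of $\Cb$.

Let $\nu(z)$ be the stationary probability that the set of links sending payload is exactly $z$. Summing the product form of \cite[Theorem 1 and Appendix B]{JW} over the on-off states gives
\begin{equation}\label{eq:product}
\nu(z)\propto g_z\prod_{k\in z}T_k^p\qquad(z\in\X),
\end{equation}
where $g_z>0$ depends only on $G$, $(p_k)$, $\gamma$ and $\tau'$. The service vector is $s=\sum_z\nu(z)z$.

Suppose that $s\ge(1-\epsilon)\bar\lambda$. Since $w\cdot s\le w\cdot\bar\lambda=2^{m+1}$, we obtain $s=\bar\lambda+O(\epsilon)$ and $\nu(\X\setminus\mathcal F)=O(\epsilon)$. By linear independence, $\nu(z)=1/(4m)+O(\epsilon)$ for each $z\in\mathcal F$.

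Now compare $\{a_0,b_0,u_0\}$ with $\{b_0,u_0\}$ and with $\{a_0,u_0\}$ in (\ref{eq:product}). This shows that $T^p_{a_0}$ and $T^p_{b_0}$ are $\Omega(1/\epsilon)$. Next compare $\{u_i,a_{i+1}\}$ with $\{a_i,b_i,u_i\}$, and $\{v_i,b_{i+1}\}$ with $\{a_i,b_i,v_i\}$. This shows that $T^p_{a_{i+1}}$ and $T^p_{b_{i+1}}$ are $\Omega(T^p_{a_i}T^p_{b_i})$. By induction, $T^p_{a_m}=\Omega(\epsilon^{-2^m})$. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{TE} L. Tassiulas and A. Ephremides, ``Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks,'' \emph{IEEE Trans. Autom. Control}, vol. 37, 1992.
\bibitem{JW0} L. Jiang and J. Walrand, ``A distributed CSMA algorithm for throughput and utility maximization in wireless networks,'' \emph{IEEE/ACM Trans. Netw.}, vol. 18, 2010.
\bibitem{SS} D. Shah and J. Shin, ``Randomized scheduling algorithm for queueing networks,'' \emph{Ann. Appl. Probab.}, vol. 22, 2012.
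\bibitem{NTS} J. Ni, B. Tan and R. Srikant, ``Q-CSMA: Queue-length based CSMA/CA algorithms for achieving maximum throughput and low delay in wireless networks,'' arXiv:0901.2333.
\bibitem{JW} L. Jiang and J. Walrand, ``Approaching throughput-optimality in distributed CSMA scheduling algorithms with collisions,'' arXiv:1011.3594. Shorter version in \emph{IEEE/ACM Trans. Netw.}, vol. 19, 2011.
\bibitem{SST} D. Shah, J. Shin and P. Tetali, ``Efficient distributed medium access,'' arXiv:1104.2380.
\bibitem{Liu} J. Liu, Y. Yi, A. Prouti\`ere, M. Chiang and H. V. Poor, ``Convergence and tradeoff of utility-optimal CSMA,'' arXiv:0902.1996.
\bibitem{BBL} N. Bouman, S. C. Borst and J. S. H. van Leeuwaarden, ``Delay performance and mixing times in random-access networks,'' arXiv:1305.3774.
\bibitem{JLNSW} L. Jiang, M. Leconte, J. Ni, R. Srikant and J. Walrand, ``Fast mixing of parallel Glauber dynamics and low-delay CSMA scheduling,'' arXiv:1008.0227.
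\bibitem{LM} M. Lotfinezhad and P. Marbach, ``Throughput-optimal random access with order-optimal delay,'' in \emph{Proc. IEEE INFOCOM}, 2011.
\bibitem{HL} P.-K. Huang and X. Lin, ``Achieving optimal throughput utility and low delay with CSMA-like algorithms: A virtual multi-channel approach,'' \emph{IEEE/ACM Trans. Netw.}, vol. 23, 2015.
\bibitem{KLE} J. Kwak, C.-H. Lee and D. Y. Eun, ``Exploiting the past to reduce delay in CSMA scheduling: A high-order Markov chain approach,'' arXiv:1302.3250.
\bibitem{Lee} D. Lee et al., ``Provable per-link delay-optimal CSMA for general wireless network topology,'' in \emph{Proc. IEEE INFOCOM}, 2014.
\bibitem{HHL} P.-C. Hsieh, I-H. Hou and X. Liu, ``Delay-optimal scheduling for queueing systems with switching overhead,'' arXiv:1701.03831.
\bibitem{WMJ} C.-H. Wang, S. T. Maguluri and T. Javidi, ``Heavy traffic queue length behavior in switches with reconfiguration delay,'' arXiv:1701.05598.
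\bibitem{STT} D. Shah, D. N. C. Tse and J. N. Tsitsiklis, ``Hardness of low delay network scheduling,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{HMU} S. H. Hassani, N. Macris and R. Urbanke, ``Chains of mean-field models,'' \emph{J. Stat. Mech.}, 2012.
\bibitem{HS} R. Holley and D. Stroock, ``Simulated annealing via Sobolev inequalities,'' \emph{Comm. Math. Phys.}, vol. 115, 1988.
\bibitem{BL} H. D. Block and S. A. Levin, ``On the boundedness of an iterative procedure for solving a system of linear inequalities,'' \emph{Proc. Amer. Math. Soc.}, vol. 26, 1970.
\bibitem{AH} E. Amaldi and R. Hauser, ``Boundedness theorems for the relaxation method,'' \emph{Math. Oper. Res.}, vol. 30, 2005.
\bibitem{STG} A. Sharifnassab, J. N. Tsitsiklis and S. J. Golestani, ``Fluctuation bounds for the Max-Weight policy, with applications to state space collapse,'' arXiv:1810.09180.
\bibitem{GH} M. Ghaffari and B. Haeupler, ``Near optimal leader election in multi-hop radio networks,'' in \emph{Proc. ACM-SIAM SODA}, 2013.
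\bibitem{ES} A. Eryilmaz and R. Srikant, ``Asymptotically tight steady-state queue length bounds implied by drift conditions,'' \emph{Queueing Syst.}, vol. 72, 2012.
\bibitem{LP} D. A. Levin and Y. Peres, \emph{Markov Chains and Mixing Times}, 2nd ed. American Mathematical Society, 2017.
\end{thebibliography}

\end{document}
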